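# A Coding Theorem for Long Status Updates in Energy Harvesting Discrete Memoryless Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a transmitter that runs on harvested energy and reports independent status updates of $k$ symbols over a discrete memoryless channel with input costs. The energy arrivals are bounded and i.i.d. We determine the minimum average age of information (AoI) to first order in $k$, over all codes and energy management policies, when the battery size $B$ tends to infinity and $B/k$ has a limit in $[0,\infty]$. The minimum is the value of a deterministic scheduling problem that depends on the channel only through its capacity-cost function. Neither feedback nor coding across updates changes it.

In this regime, save-and-transmit is optimal on binary-input channels and on the erasure channel, which gives a single-letter formula. On the erasure channel, the optimal code may have to carry information in its silent slots. We find exactly when conventional erasure coding is optimal. On general channels, save-and-transmit can be suboptimal, and its worst-case loss is a factor of $1.1433\ldots$. With an infinite battery, it suffices to time-share two schedules that each alternate between two codes. On some channels, no battery proportional to $k$ attains the infinite-battery value.

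## I. Introduction

We study a single link whose transmitter is powered by energy harvesting. The transmitter may take a measurement at any time, and it wants the receiver to hold as recent a measurement as possible. Each measurement needs many channel uses, so the code and the use of the battery must be chosen together. We ask for the smallest average age of information (AoI) that any such choice can achieve.

The corresponding throughput problem has a long history. Optimal power schedules are found in [2], [3]. Reference [4] introduces the save-and-transmit and best-effort schemes, and shows that both achieve the Gaussian capacity with an infinite battery. Finite batteries are treated in [5], [6]. The value of a free idle symbol at low power is identified in [7].

AoI is analyzed for queues in [8]. The benefit of waiting between updates and the role of correlated service times appear in [9], [10]. Energy harvesting sources with instantaneous updates are studied in [11], and in [12] the update times carry a separate message. For erasure channels, [13] analyzes fixed and incremental redundancy, [14] shows that maximum distance separable (MDS) codes are best among fixed-length linear block codes, and [15] optimizes preemption for rateless codes. References [17], [18] trade transmission time against energy, assuming that updates are encoded separately and sent one at a time.

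The closest work is [1], which computes the AoI of MDS and rateless codes under save-and-transmit and best-effort in an energy harvesting erasure channel. Its numerical results rank rateless coding with save-and-transmit first among these four schemes, but it gives no lower bound. Recently, [16] obtained a lower bound for rateless coding with a unit battery, which leaves a gap approaching a factor of $3/2$ for long updates. These works leave open what the minimum AoI is, and whether save-and-transmit attains it.

We answer both questions to first order in the update length $k$. We assume independent updates, a discrete memoryless channel, bounded i.i.d. energy arrivals, and a battery size $B\to\infty$ with $B/k\to\beta\in[0,\infty]$.

- **A coding theorem.** The minimum AoI divided by $k$ converges to the value of a deterministic scheduling problem (Theorem 1). The converse allows nonlinear coding across updates, information in the transmission times, feedback, and advance knowledge of the energy arrivals.
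- **The erasure channel.** Save-and-transmit is optimal for every $\beta$ on the erasure channel and on all binary-input channels (Theorem 2). Conventional erasure coding is optimal only when the alphabet and the battery exceed explicit thresholds (Theorem 3). Our result for conventional coding also covers bounded batteries, and closes the gap in [16] as $k\to\infty$.
- **General channels.** For $\beta=\infty$, the problem reduces to schedules of period two (Theorem 4). Save-and-transmit loses at most a factor of $1.1433\ldots$ for every $\beta$, and this constant is sharp (Theorem 5). For finite $\beta$, no fixed bound on the period suffices in general (Theorem 6).

The scheduling problem is a long-run, finite-battery version of the model postulated in [17]. Here it is derived from the channel. We do not determine lower-order terms in $k$, or the minimum over all codes when $B$ stays bounded.

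## II. System Model

Slot $t=0,1,\ldots$ occupies the interval $[t,t+1)$. A measurement $U_t$ with time stamp $t$ is available at its beginning. It consists of $k$ symbols from an alphabet of fixed size $M\ge2$. The $U_t$ are i.i.d. and uniform. Logarithms and entropies are to base $M$.

The channel $W(y|x)$ is memoryless, with finite alphabets $\mathcal X$ and $\mathcal Y$. Input $x$ uses energy $c(x)$. The idle input $0$ has $c(0)=0$, and every other input has positive cost. The capacity-cost function is
$$C(P)=\max_{\mathbb E[c(X)]\le P} I(X;Y).$$
It is continuous, concave and nondecreasing, with $C(0)=0$. We assume that its maximum $C_{\max}$ is positive.

The energy arrivals $E_t$ are i.i.d., nonnegative and bounded, with mean $p>0$. They are independent of the measurements. The battery has size $B\in[0,\infty]$, and its level obeys
$$S_0=0,\qquad c(X_t)\le S_t+E_t,\qquad S_{t+1}=\min\{B,\;S_t+E_t-c(X_t)\}.$$

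A *policy* chooses $X_t$ as an arbitrary function of the measurements and energy arrivals up to slot $t$, and of independent randomness shared with the receiver. With feedback, $X_t$ may also depend on the past channel outputs.

At the end of each slot $t$, the receiver may announce one pair $(s,\hat u)$ with $s\le t$. Update $s$ is *delivered* if $\hat u=U_s$. Wrong announcements are not penalized, which strengthens the converse. Our achievable schemes have vanishing error probability.

Let $u(t)$ be the largest time stamp delivered by time $t$, or $0$ if there is none. The average AoI is
$$\Delta=\limsup_{T\to\infty}\frac1T\,\mathbb E\int_0^T\big(t-u(t)\big)\,dt,$$
and $\Delta_k^*$ is its infimum over all policies.

The *erasure channel* of [1] is the following special case. The arrivals are Bernoulli with mean $p\in(0,1]$. There are $M$ non-idle inputs, each of unit cost. Each is erased with probability $\delta\in(0,1)$ and is otherwise received correctly. An idle slot looks like an erasure. We write $\bar\delta=1-\delta$.

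## III. AoI Under Arbitrary Channel Coding

### A. Schedules

We measure time and energy in multiples of $k$. A *schedule* $\mathcal S$ is a periodic sequence of triples $(D_i,T_i,e_i)$ with $0<D_i\le T_i$ and $e_i\geq 0$. Update $i$ is transmitted for a time $D_i$, starting at its generation, with energy $e_i$. Update $i+1$ is generated a time $T_i$ after update $i$.

The schedule has *size* $r>0$ if
$$D_i\,C(e_i/D_i)\ge r\quad\text{for all } i. \tag{1}$$
The size is $1$ unless stated otherwise. The left side of (1) is jointly concave in $(D_i,e_i)$ and nondecreasing in each.

Between deliveries $i$ and $i+1$, the age rises from $D_i$ to $T_i+D_{i+1}$. With sums taken over one period, the average age and average power are therefore
$$A(\mathcal S)=\frac{\sum_i\big(T_i^2/2+T_iD_{i+1}\big)}{\sum_iT_i},\qquad P(\mathcal S)=\frac{\sum_ie_i}{\sum_iT_i}. \tag{2}$$

Let $\rho(t)$ equal $e_i/D_i$ during transmission $i$, and $0$ between transmissions. The schedule is *$(p,\beta)$-feasible* if $P(\mathcal S)\le p$ and
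$$\int_s^t\rho\le\beta+p(t-s)\quad\text{for all } s\le t. \tag{3}$$
Since $\rho$ is constant on each transmission and zero elsewhere, it is enough to check (3) when $s$ is the start of a transmission and $t$ is the end of one.

Let $a(p,\beta,r)$ be the infimum of $A$ over $(p,\beta)$-feasible schedules of size $r$, and let $a(p,\beta)=a(p,\beta,1)$. These values are finite, since we can transmit continuously at power $p$.

**Theorem 1.** *Let the battery sizes satisfy $B_k\to\infty$ and $B_k/k\to\beta\in[0,\infty]$. Then, with or without feedback,*
$$\lim_{k\to\infty}\frac{\Delta_k^*}{k}=a(p,\beta).$$
*The lower bound also holds for bounded $B_k$, and when both ends know all energy arrivals in advance.*

Both halves of the proof use the following fact.

**Lemma 1.** *The function $a(p,\beta,r)$ is continuous for $p,r>0$ and $0\le\beta<\infty$, and $a(p,\infty,r)$ is continuous in $(p,r)$. Moreover, $a(p,\beta)\downarrow a(p,\infty)$ as $\beta\to\infty$.*

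*Proof.* Take a $(p,\beta)$-feasible schedule of size $r$ and new parameters $(p',\beta',r')$. Put
$$\sigma=\frac{r'}r,\qquad \gamma=\max\Big\{1,\ \frac{p+(\beta-\beta'/\sigma)^+\,C_{\max}/r}{p'}\Big\},$$
omitting the positive-part term if $\beta=\beta'=\infty$. Multiply all energies by $\sigma$ and all times by $\gamma\sigma$. The new schedule has size $r'$ and average power at most $p'$.

An interval containing a whole transmission has original length $w\ge r/C_{\max}$. Hence $\sigma(\beta+pw)\le\beta'+p'\gamma\sigma w$, which gives (3) for the new schedule. Thus
$$a(p',\beta',r')\le\gamma\sigma\, a(p,\beta,r).$$
Exchanging the two sets of parameters gives continuity.

Finally, a schedule with $P(\mathcal S)\le p$ satisfies (3) once $\beta$ is at least its energy per period. This proves the last claim. ∎

### B. Converse

We show that most of the sample path of any policy can be turned into a schedule with nearly the same age. We allow feedback, and we give both ends the entire energy sequence.

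Fix $\epsilon\in(0,1)$ and integers $n,K\ge1$. Let $\ell=\lfloor k/n\rfloor$ and $\Lambda=n\ell$, so that $\Lambda\le k$ and $\Lambda/k\to1$. In this subsection, time and energy are measured in multiples of $\Lambda$.

Divide time into *cells* of $\ell$ slots, which have length $1/n$, and *frames* of $Kn$ cells, which have length $K$. Let $\hat\rho(t)$ be the average cost per slot in the cell containing $t$. For a union $J$ of consecutive cells, let $m(J)$ be the number of distinct updates that are both generated and delivered in slots of $J$.

A frame is *good* if each of its cells harvests at most $p+\epsilon$ per slot on average, and every $J$ in the frame satisfies
$$(1-\epsilon)\,m(J)\le\int_JC(\hat\rho(t))\,dt. \tag{4}$$

**Lemma 2.** *As $k\to\infty$, the probability that a frame is good tends to one, uniformly over frames and policies.*

*Proof.* The harvesting condition follows from the law of large numbers. For (4), we combine the method of types [19] with a change of output measure, as in [20].

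In a given cell, let $V$ be the joint type of the inputs and outputs, and let $\pi$ be the input type. For each $(x,y)$, the quantity $\ell\,[V(x,y)-\pi(x)W(y|x)]$ is a sum of $\ell$ martingale differences bounded by one. Its variance is thus at most $\ell$ under any policy. By Chebyshev's inequality and the uniform continuity of mutual information, with probability $1-o(1)$,
$$I(V)\le C(\hat\rho)+\frac{\epsilon}{2K}\quad\text{in every cell of the frame.} \tag{5}$$

Let $\mu$ be the uniform mixture of the i.i.d. laws on $\mathcal Y^\ell$ whose marginals are types with denominator $\ell$. For sequences of joint type $V$,
$$\mu(y^\ell)\ge(\ell+1)^{-|\mathcal Y|}M^{-\ell H_V(Y)},\qquad \prod_tW(y_t|x_t)\le M^{-\ell H_V(Y|X)}.$$

Fix $J$. Let $\mathbb P'$ be the law of the system when the outputs in each cell of $J$ are instead drawn independently from $\mu$. Up to the end of $J$, the likelihood ratio $L=d\mathbb P/d\mathbb P'$ is the product over these cells of $\prod_tW(Y_t|X_t)/\mu(Y^\ell)$. On the event (5), for large $k$,
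$$\log L\le k\int_JC(\hat\rho)+\frac{\epsilon k}2+O(\log k)\le k\int_JC(\hat\rho)+\frac{2\epsilon k}3. \tag{6}$$

Under $\mathbb P'$, the announcements made in $J$ are independent of the measurements generated in $J$. There are at most $Kk$ announcements, so
$$\mathbb P'[m(J)\ge m]\le(Kk)^mM^{-mk}.$$
If (5) holds and (4) fails with $m(J)=m$, then $m\ge1$, and (6) gives $\log L\le mk(1-\epsilon/3)$. Hence
$$\mathbb P[(5)\text{ holds and }(4)\text{ fails}]\le\sum_{m\ge1}\big(KkM^{-\epsilon k/3}\big)^m\to0.$$
A union bound over the at most $(Kn)^2$ choices of $J$ completes the proof. ∎

*Separating the updates in a good frame.* Translate the frame to $[0,K]$. List in order the updates that are generated and delivered in it and whose delivery increases $u(\cdot)$. Let $s_i$ be the start of the cell in which the $i$th is generated, and let $t_i$ be the end of the cell in which it is delivered. Both sequences are nondecreasing. With $r=1-\epsilon$, (4) gives
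$$\int_{s_i}^{t_j}C(\hat\rho)\ge(j-i+1)\,r,\qquad i\le j. \tag{7}$$

The intervals $[s_i,t_i]$ may overlap, because the policy may code across updates. We replace them by disjoint ones. Set $d_0=0$ and $g_j=\max\{s_j,d_{j-1}\}$, and let $d_j$ be the first time at which $\int_{g_j}^{d_j}C(\hat\rho)=r$.

Given $j$, let $i\le j$ be the last index with $g_i=s_i$. The new intervals $i,\ldots,j$ are contiguous and start at $s_i$. By induction and (7), $d_j$ exists and $d_j\le t_j$.

Put $D_j=d_j-g_j$ and $e_j=\int_{g_j}^{d_j}\hat\rho$. Jensen's inequality gives (1). The energy spent in consecutive cells is at most the battery size plus their harvest. Hence, for large $k$, these transmissions satisfy (3) with the parameters
$$p'=\frac{p+\epsilon}{1-\epsilon},\qquad \beta'=\beta+\epsilon+\frac{2(p+\epsilon)}n.$$

Let $\alpha(t)=t-\max(\{0\}\cup\{g_j:d_j\le t\})$ be the age that these transmissions produce, and let $\hat\Delta(t)$ be the true age in the present units. No time stamp has moved earlier by more than $1/n$, and no delivery has moved later by more than $1/n$. Therefore $\alpha(t)\le\hat\Delta(t-1/n)+2/n$ for $t\ge1/n$, and
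$$Q:=\int_0^K\alpha\le\int_0^K\hat\Delta+\frac{2K}n. \tag{8}$$

*Joining the frames.* Take a policy with finite average age $\Delta$, and let $k$ be large enough that every frame is good with probability at least $1-\epsilon$. Choose a frame uniformly from a sufficiently long initial run of frames. Its expected age integral is at most $K(\Delta/\Lambda+\epsilon)$. Its expected energy use is at most $pK$, since the battery starts empty.

Condition on this frame being good, and draw independent copies. By (8) and the law of large numbers, there is a finite list of good frames whose mean energy is at most $p'K$ and whose mean $Q$ is at most $Kb$, where
$$b=\frac{\Delta/\Lambda+\epsilon}{1-\epsilon}+\frac2n+\epsilon.$$

Arrange these frames in a cycle. After each one, insert a *connector*: one update sent at power $p$ for a time $1/C(p)$, followed by an idle time $\beta'/p'$. Omit the idle time if $\beta=\infty$. The length $G$ of a connector does not depend on $K$ or $k$.

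The resulting schedule has size $1-\epsilon$ and average power at most $p'$. If $\beta<\infty$, an interval that meets $j\geq1$ frames contains $j-1$ inserted idle periods. Each frame contributes at most $\beta'$ to $\int(\rho-p')$, each such idle period contributes $-\beta'$, and the remaining contributions are nonpositive. The schedule is therefore $(p',\beta')$-feasible.

It remains to bound its age. Within a frame, the age is at most $\alpha+G$ before the first delivery and equals $\alpha$ afterwards. In the following connector, it is at most $\alpha(K)+2G$. The part of the frame before the first delivery has length at most $\sqrt{2Q}$, and also $\alpha(K)\le\sqrt{2Q}$, because each determines a triangle under $\alpha$.

A frame and its connector thus contribute an area of at most
$$Q+2G\sqrt{2Q}+2G^2=\big(\sqrt Q+\sqrt2\,G\big)^2.$$
This is concave in $Q$, so
$$a(p',\beta',1-\epsilon)\le\big(\sqrt b+G\sqrt{2/K}\big)^2.$$
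Take the infimum over policies. Let $k\to\infty$, then $K\to\infty$, and finally $n\to\infty$ and $\epsilon\to0$. Lemma 1 gives $\liminf_k\Delta_k^*/k\ge a(p,\beta)$.

### C. Achievability

Fix a small $\eta>0$. Let $\beta_0=(1-2\eta)\beta$ if $\beta<\infty$, and let $\beta_0$ be a large constant otherwise. In both cases, $k\beta_0\le(1-\eta)B_k$ for large $k$. Take any $(p-2\eta,\beta_0)$-feasible schedule $\mathcal S$ of size $1+\eta$.

A *round* consists of an idle time $G=1+\beta_0/(p-2\eta)$ followed by $n$ periods of $\mathcal S$. We multiply all its event times by $k$ and round them up to slots.

Each update in the round has its own codebook of $M^k$ words. The entries are drawn independently from a distribution $\pi_i$ that attains $C(e_i/D_i)$. The transmitter treats its battery as empty at the start of each round. If it cannot afford a code symbol, it sends $0$ instead, as in [4]. We call this an *outage*.

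Let $\xi_t$ be the cost of the intended symbol in slot $t$, minus $E_t$. Under the random choice of codebooks, the $\xi_t$ in a round are independent, and $|\xi_t|\le\kappa$ for a constant $\kappa$. By (3), their sum over any $w$ consecutive slots has mean at most
$$k\beta_0-2\eta w+O(1).$$
Over the first $w\ge kG$ slots, the mean is at most $-2\eta w+O(1)$. The $O(1)$ terms come from rounding and are bounded uniformly in $k$ and $w$.

Suppose that slot $t$ has an outage, so that $t\ge kG$. Look back to the last time the battery was full, or to the start of the round if it never was. Then either $\sum_{j=s}^t\xi_j>B_k$ for some $s$, or $\sum_{j=0}^t\xi_j>0$. By Hoeffding's inequality, for large $k$ this has probability at most
$$\sum_{w\ge1}\exp\Big(-\frac{(\eta B_k/2+2\eta w)^2}{2\kappa^2w}\Big)+e^{-\eta^2k/(2\kappa^2)}
\le\sum_{w\ge1}e^{-\eta^2(B_k+2w)/\kappa^2}+e^{-\eta^2k/(2\kappa^2)}.$$
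The bound tends to zero, so a round has $o(k)$ outages in expectation.

The joint type of each intended codeword and its output therefore converges in probability to $\pi_i\times W$. The receiver looks for a unique codeword whose joint type with the output lies in a small fixed neighborhood of this law. Every other codeword is independent of the output. Since $D_iI(\pi_i,W)\ge1+\eta$, the method of types [19] bounds its probability of passing the test by $M^{-k(1+\eta/2)}$, for a small enough neighborhood and large $k$.

Hence the probability of any error in a round tends to zero. Fix codebooks with error probability $\epsilon_k\to0$ and use them in every round. The rounds are then i.i.d.

If a round and its predecessor are error-free, the age follows the scaled schedule, up to rounding. In any case, it is at most $j+2$ round lengths, where $j$ is the number of consecutive erroneous rounds immediately before. Errors thus add $O(k\epsilon_k)$ to the average age.

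Letting $k\to\infty$ and then $n\to\infty$ gives $\limsup_k\Delta_k^*/k\le A(\mathcal S)$. Take the infimum over $\mathcal S$ and let $\eta\to0$. If $\beta=\infty$, also let $\beta_0\to\infty$. Lemma 1 completes the proof of Theorem 1. ∎

## IV. AoI in the Erasure Channel

### A. Save-and-Transmit Policy

We call a schedule of period one a *save-and-transmit* schedule. It transmits for a time $D$, saves for a time $T-D$, and repeats. Its age is $D+T/2$, and it is feasible exactly when $e\le pT$ and $e\le\beta+pD$.

A power $P=e/D$ below $p$ is never better than $P=p$. For $P\ge p$, the best choice is $D=1/C(P)$ and $T=PD/p$. The best save-and-transmit age is thus
$$a_{ST}(p,\beta)=\min\Big\{\frac{1+P/(2p)}{C(P)}:\ P\ge p,\ \ P-p\le\beta\,C(P)\Big\}. \tag{9}$$
The choice $P=p$ has no saving phase and corresponds to best-effort transmission.

**Theorem 2.** *If $\log C(P)$ is concave in $\log P$, then $a(p,\beta)=a_{ST}(p,\beta)$ for all $p>0$ and $\beta\in[0,\infty]$. This condition holds for every binary-input channel and for the erasure channel.*

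*Proof.* Take a feasible schedule and put $w_i=T_{i-1}/\sum_jT_j$. Let $\bar D$, $\bar T$ and $\bar e$ be the geometric means of $D_i$, $T_{i-1}$ and $e_i$ with weights $w_i$. The weighted arithmetic-geometric mean inequality gives
$$A=\sum_iw_i\Big(D_i+\frac{T_{i-1}}2\Big)\ge\bar D+\frac{\bar T}2,$$
$$1\ge\sum_iw_i\frac{D_i}{T_{i-1}}\ge\frac{\bar D}{\bar T},\qquad p\ge\sum_iw_i\frac{e_i}{T_{i-1}}\ge\frac{\bar e}{\bar T}.$$
Taking logarithms in (1) and using the concavity assumption gives $\bar D\,C(\bar e/\bar D)\ge1$.

Let $j$ minimize $D_j$. Since $\bar D\ge D_j$, we also have $\bar D\,C(e_j/\bar D)\ge1$ and $e_j\le\beta+p\bar D$. Therefore $(\bar D,\bar T,\min\{\bar e,e_j\})$ is a feasible schedule of period one with age at most $A$.

We now verify the condition. For a binary-input channel, scale the cost so that $c(1)=1$. Let $I(P)$ be the mutual information when input $1$ has probability $P$. Then
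$$-P\,I''(P)\ln M=\sum_{y:\,W(y|1)\ne W(y|0)}\frac{\big(W(y|1)-W(y|0)\big)^2}{W(y|0)/P+W(y|1)-W(y|0)},$$
which is nondecreasing on $(0,1)$.

For the erasure channel, it is optimal to use the non-idle inputs equally often. With $h$ the binary entropy, this gives
$$I(P)=\bar\delta P+h(\bar\delta P)-P\,h(\delta),\qquad C(P)=\max_{0\le x\le\min\{P,1\}}I(x). \tag{10}$$
Here $-PI''(P)\ln M=\bar\delta/(1-\bar\delta P)$, which is again nondecreasing.

In both cases,
$$0\le I-PI'=\int_0^Px\,|I''(x)|\,dx\le P^2|I''|.$$
Wherever $I'\ge0$, it follows that
$$I^2\,\frac{d}{dP}\Big(\frac{PI'}{I}\Big)=I'\,(I-PI')-P|I''|\,I\le-P|I''|\,(I-PI')\le0.$$
The function $C$ equals $I$ up to the maximizer of $I$ and is constant afterwards. Hence $PC'/C$, the slope of $\log C$ against $\log P$, is nonincreasing. ∎

By Theorems 1 and 2, the minimum AoI of the erasure channel is $k\,a_{ST}(p,\beta)+o(k)$, with $C$ given by (10).

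### B. MDS and Rateless Policies

Call a policy for the erasure channel *conventional* if its choice between idling and transmitting depends only on the energy arrivals, the shared randomness, and the past erasure pattern. The transmitted symbols may be arbitrary functions of the measurements.

The schemes in [1], [13], [15], [16] are of this kind. Their idealization that any $k$ received symbols suffice is covered by our lower bound, because feedback realizes it by repeating each symbol until it arrives.

**Theorem 3.** *Let $B_k/k\to\beta\in[0,\infty]$, with bounded $B_k$ allowed. With or without feedback, the minimum AoI of conventional policies is $k\,a_0(p,\beta)+o(k)$, where*
$$a_0(p,\beta)=\frac1{\bar\delta}\Big(\frac1{2p}+\max\Big\{1,\frac{1-\bar\delta\beta}p\Big\}\Big). \tag{11}$$
*For $0<p<1$, we have $a_0(p,\beta)=a(p,\beta)$ if and only if*
$$\beta\ge\frac{1-p}{1-\delta}\qquad\text{and}\qquad M^{1-\delta}\ge\delta^{-(1+1/(2p))}. \tag{12}$$
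*For fixed $M$ and $\delta$, $\;a_0(p,\infty)/a(p,\infty)\sim\log_M(1/p)$ as $p\to0$.*

*Proof.* Put $C_0(P)=\bar\delta\min\{P,1\}$. This function satisfies the condition of Theorem 2, and (9) for $C_0$ evaluates to (11).

For the lower bound, change $\mathbb P'$ in Lemma 2 as follows. Keep the erasure mechanism, but replace each unerased output in $J$ by an independent uniform symbol. Under a conventional policy, the erasure pattern is independent of the measurements. The announcements in $J$ are therefore still independent, under $\mathbb P'$, of the measurements generated in $J$.

Now $\log L$ equals, $\mathbb P$-almost surely, the number of unerased outputs in $J$. The same martingale bound gives (6) with $C_0$ in place of $C$. The rest of the converse uses only properties that $C_0$ shares with $C$.

For achievability with $\beta>0$, use Section III-C with the following codebooks. The non-idle positions are drawn independently, once for all words of a codebook, and their entries are uniform. More than $(1+\eta/2)k$ symbols arrive with probability tending to one. Hence, with probability tending to one, only the correct codeword agrees with all of them. For $\beta=0$, transmit exactly when energy arrives, using consecutive uniform random codes of length $\lceil(1+\eta)k/(p\bar\delta)\rceil$. This needs no storage. In both cases, let $\eta\to0$.

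We turn to (12). By strict concavity, $I(P)>\bar\delta P$ for $0<P<1$. If $\beta<(1-p)/\bar\delta$, the minimizer of (9) for $C_0$ is below $1$. It remains feasible for $C$ and gives a strictly smaller age, so $a<a_0$.

Otherwise, all $P\in[p,1]$ are feasible, and $a_0=(1+1/(2p))/I(1)$. From (10), $I-PI'=-\log(1-\bar\delta P)$, so
$$I(1)=\bar\delta,\qquad I'(1)=\bar\delta-\log(1/\delta).$$
If $I'(1)<0$, then $C(1)>I(1)$, so $a<a_0$, and (12) fails as well.

If $I'(1)\ge0$, then $C=I$ on $[0,1]$. The derivative of the objective in (9) has the sign of $I-(P+2p)I'$, which is increasing. Thus $P=1$ is optimal exactly when $I(1)\le(1+2p)I'(1)$. This is the second condition in (12).

Finally, $C(P)\sim\bar\delta P\log(1/P)$ as $P\to0$. Since $P/C(P)$ is nondecreasing, (9) is at least $1/(2C(p))$. The choice $P=p\ln(1/p)$ attains this bound asymptotically. Hence $a(p,\infty)\sim1/(2p\bar\delta\log(1/p))$, while $a_0(p,\infty)\sim1/(2p\bar\delta)$. ∎

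For a unit battery, (11) gives $3k/(2p\bar\delta)+o(k)$. The policy in [16] that never drops a partly received update has age $(3k-1)/(2p\bar\delta)$. Its approximation factor, bounded there by a quantity tending to $3/2$, therefore tends to $1$ for fixed $p$ and $\delta$.

## V. AoI in General Channels

The term $T_iD_{i+1}$ in (2) rewards following a long interval by a fast update. Without the condition of Theorem 2, this reward can exceed the extra energy cost.

Our examples are binary symmetric channels with finitely many power levels. Let $F$ be concave and piecewise linear with finitely many pieces, with $F(0)=0$ and $0\le F\le\log2$. For each breakpoint $P_j>0$, introduce two inputs of cost $P_j$ that pass through a binary symmetric channel of capacity $F(P_j)$. The idle input produces a uniform bit. Then
$$I(X;Y)\le\log2-H(Y|X)=\mathbb E[F(c(X))]\le F(\mathbb E[c(X)]).$$
Equality holds for uniform bits sent at adjacent power levels, so $C=F$. Multiplying $F$ by a constant only rescales the times and energies of schedules.

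### A. Infinite Battery

**Theorem 4.** *For every channel,*
$$a(p,\infty)=\inf\big\{\omega A(\mathcal S_1)+(1-\omega)A(\mathcal S_2)\big\},$$
*where the infimum is over $\omega\in[0,1]$ and schedules $\mathcal S_1,\mathcal S_2$ of period at most two with $\omega P(\mathcal S_1)+(1-\omega)P(\mathcal S_2)\le p$.*

*Proof.* Long runs of $\mathcal S_1$ and $\mathcal S_2$, occupying time fractions that tend to $\omega$ and $1-\omega$, approach the weighted age and power. By Lemma 1, $a(p,\infty)$ is at most the infimum.

Conversely, take a feasible schedule of period $N$. Sort the pairs $(D_i,e_i)$ by increasing $D_i$, and separately sort the $T_i$ in increasing order. Since $T_i\ge D_i$ for all $i$, the sorted values satisfy $T_{(j)}\ge D_{(j)}$. With $j'=N+1-j$, the rearrangement inequality [21] gives
$$\sum_iT_iD_{i+1}\ge\sum_jT_{(j)}D_{(j')}. \tag{13}$$

For each $j$, form the schedule that alternates between $(D_{(j)},T_{(j)},e_{(j)})$ and $(D_{(j')},T_{(j')},e_{(j')})$. Give it the weight $(T_{(j)}+T_{(j')})/(2\sum_iT_i)$. The weighted power equals the original power. By (13), the weighted age is at most the original age.

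Now minimize the weighted age over all probability weights on these $N$ schedules, subject to weighted power at most $p$. This linear program has an optimal solution with at most two positive weights. ∎

### B. Save-and-Transmit Policy

Define
$$\theta=\frac1{\sqrt2}+\sqrt{2-\sqrt2},\qquad \lambda=\theta^2-\theta+\frac12,\qquad \Gamma=\frac1{\theta-\lambda/2}=1.1433\ldots$$
We will use the identity $\theta^2-3/2=y^*$, where $y^*=\sqrt2(\theta-1)\approx0.668$.

**Theorem 5.** *For every channel, every $p>0$ and every $\beta\in[0,\infty]$,*
$$a(p,\beta)\le a_{ST}(p,\beta)\le\Gamma\,a(p,\beta).$$
*No smaller constant works, even for $\beta=\infty$ and binary symmetric channels with finitely many power levels.*

The proof rests on an inequality for pairs of updates.

**Lemma 3.** *If $y,y'\in[0,1]$, $x\ge y$ and $x'\ge y'$, then*
$$H:=\frac{x^2+x'^2}2+xy'+x'y-\theta(x+x')+\lambda(2-y-y')\ge0.$$

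*Proof.* The minimizing values are $x=\max\{y,\theta-y'\}$ and $x'=\max\{y',\theta-y\}$. With $\sigma=y+y'$, they give
$$H=\lambda(2-\sigma)+\begin{cases}-\tfrac12(\theta-y)^2-\tfrac12(\theta-y')^2,&\sigma\le\theta,\\[2pt] \tfrac34\sigma^2-\tfrac14(y-y')^2-\theta\sigma,&\sigma\ge\theta.\end{cases}$$
For fixed $\sigma$, both expressions decrease with $|y-y'|$. By symmetry, we may thus assume $y=0$ or $y'=1$. There are three cases.

- For $y=0$, $H$ is concave in $y'\in[0,1]$, with endpoint values $(\theta-1)^2$ and $0$.
- For $y'=1$ and $y\ge\theta-1$, we have $H=y^2/2-(\theta^2-3/2)y+(\theta-1)^2=(y-y^*)^2/2$.
- For $y'=1$ and $y\le\theta-1$, $H$ is concave in $y$. Its endpoint values are nonnegative by the first two cases. ∎

*Proof of Theorem 5.* The first inequality is immediate. Let $v=a_{ST}(p,\beta)$, and consider the convex set
$$\mathcal R=\{(D,z):\ D>0,\ z\ge0,\ D\,C(pz/D)\ge1,\ pz\le\beta+pD\}.$$
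Every update of a feasible schedule has $(D_i,e_i/p)\in\mathcal R$. Each point of $\mathcal R$ also gives a feasible save-and-transmit schedule with $T=\max\{D,z\}$. Hence $\max\{3D/2,\,D+z/2\}\ge v$ on $\mathcal R$.

Separate $\mathcal R$ from the open convex set on which both expressions are below $v$. This gives $t\in[0,1]$ such that $(1-t)\,3D/2+t\,(D+z/2)\ge v$ on $\mathcal R$. Equivalently,
$$D+\nu z\ge\tau\ \text{ on }\mathcal R,\qquad \nu=\frac t{3-t}\in\Big[0,\frac12\Big],\qquad \tau=\frac23(1+\nu)\,v.$$

Given a feasible schedule, put $x_i=T_i/\tau$ and $y_i=\min\{D_i/\tau,1\}$. Then $x_i\ge y_i$ and
$$\sum_i(1-y_i)\le\frac\nu{p\tau}\sum_ie_i\le\nu\sum_ix_i.$$
Sort the $x_i$ and $y_i$ as in (13), and sum Lemma 3 over the pairs $(j,j')$. We obtain
$$\sum_i\Big(\frac{x_i^2}2+x_iy_{i+1}\Big)\ge\theta\sum_ix_i-\lambda\sum_i(1-y_i)\ge(\theta-\lambda\nu)\sum_ix_i.$$
Therefore $A\ge\frac23(1+\nu)(\theta-\lambda\nu)\,v$. The coefficient of $v$ is concave in $\nu$. It equals $2\theta/3>1/\Gamma$ at $\nu=0$, and $1/\Gamma$ at $\nu=1/2$. Thus $A\ge v/\Gamma$.

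For sharpness, take $p=1$, $\beta=\infty$ and, up to a constant factor,
$$C(P)=\min\{mP,\ 1+P/2,\ m\}$$
with $m$ large. By (9), $a_{ST}\ge1$. Consider the following two limiting patterns of triples $(D,T,e)$:
$$\mathcal S_1:\ (0,\theta-1,2),\ (1,\theta,0);\qquad \mathcal S_2:\ (y^*,y^*,2-2y^*),\ (1,1,0).$$
Each triple has $D+e/2=1$. Both patterns give equality in Lemma 3 with $(y,x)=(D,T)$, so both satisfy $A=\theta-\lambda P/2$. Their powers are
$$P(\mathcal S_1)=\frac2{2\theta-1}>1,\qquad P(\mathcal S_2)=\frac{2-2y^*}{1+y^*}<1.$$

Adding $1/m$ to every entry turns both patterns into schedules that satisfy (1). For large $m$, we can time-share them at average power $1$. By Theorem 4, $a(1,\infty)\le\theta-\lambda/2+o(1)$ as $m\to\infty$. ∎

### C. Finite Battery

Under the condition of Theorem 2, a finite battery is as good as an infinite one. Indeed, it suffices that $\beta\ge(P^*-p)/C(P^*)$, where $P^*$ minimizes (9) for $\beta=\infty$. This can fail for other channels.

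**Theorem 6.** *Let $M=2$. Let $C$ interpolate linearly between $(0,0)$, $(\frac12,\frac18)$, $(3,\frac17)$ and $(\frac{20}3,\frac16)$, and be constant afterwards. For $3<p<22/7$,*
$$a(p,\beta)>a(p,\infty)=12-p/2\quad\text{for every finite }\beta.$$
*Moreover, for every $N$, schedules of period at most $N$ cannot approach $a(p,\beta)$ once $\beta$ is large enough.*

*Proof.* Condition (1) requires $D\ge6$ and $e\ge f(D)$. Here $f$ interpolates linearly between $f(6)=40$, $f(7)=21$ and $f(8)=4$, and equals $4$ afterwards. On $[6,8]$, the function
$$\chi(y)=\tfrac12f(y)-\big(\tfrac12y^2-16y+98\big)$$
is nonnegative and vanishes exactly at $6$, $7$ and $8$.

For a feasible schedule, put $y_i=\min\{D_i,8\}$ and $w_i=T_i-y_i\ge0$. Expand (2), using $D_{i+1}\ge y_{i+1}$ and $w_i(y_i+y_{i+1}-12)\ge0$. This gives
$$\Big(A-12+\frac p2\Big)\sum_iT_i\ \ge\ \sum_i\Big[\frac{w_i^2}2+\frac{(y_i+y_{i+1}-14)^2}2+\chi(y_i)\Big]+\frac12\sum_i\big(pT_i-f(y_i)\big). \tag{14}$$
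Both sums on the right are nonnegative, so $A\ge12-p/2$.

Without idle time, the durations $7,7,\ldots$ give power $3$ and age $21/2$. The durations $6,8,6,8,\ldots$ give power $22/7$ and age $73/7$. Time-sharing them shows that $a(p,\infty)=12-p/2$.

Suppose that, for some finite $\beta$, a sequence of feasible schedules has $A\to12-p/2$. By (2) and the Cauchy–Schwarz inequality, the mean of the $T_i$ is at most $2A$. Hence the average per update of each sum on the right of (14) tends to zero.

Start each schedule at a uniformly random index. The $y_i$ are bounded and the $w_i$ tend to zero in mean square, so a subsequence converges weakly to a stationary sequence. This limit satisfies $\mathbb E f(y_0)=p\,\mathbb E y_0$ and, almost surely,
$$y_i\in\{6,7,8\},\qquad y_i+y_{i+1}=14,\qquad \sum_{l=i}^j\big(f(y_l)-py_l\big)\le\beta\quad\text{for all } i\le j.$$
The last condition comes from (3). It rules out the alternating sequence, because $44>14p$. Thus $y_i\equiv7$, which forces $p=3$, a contradiction.

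Finally, a schedule with period at most $N$, age at most $12$ and power at most $p$ uses energy at most $24Np$ per period. Its age is therefore at least $a(p,24Np)$. By the strict inequality just proved and Lemma 1, this exceeds $a(p,\beta)$ for all large $\beta$. ∎

## VI. Numerical Results

We evaluate the erasure channel formulas at the parameters used in [1], namely $\delta=0.3$ and an infinite battery. We take binary symbols, $M=2$. The entries are limits of the average AoI divided by $k$, computed from (9)–(11).

| $p$ | Conventional, no storage: $a_0(p,0)$ | Best conventional: $a_0(p,\infty)$ | Minimum: $a(p,\infty)$ |
|---|---|---|---|
| 1 | 2.14 | 2.14 | 1.71 |
| 0.7 | 3.06 | 2.45 | 1.71 |
| 0.4 | 5.36 | 3.21 | 1.91 |
| 0.2 | 10.71 | 5.00 | 2.53 |

The two conventional columns agree with the observation in [1] that saving matters more as energy becomes scarce. The last column shows the further gain from coding in the silent slots.

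At $p=0.2$, the optimal codewords are active in about $34\%$ of their slots. Without feedback, they nearly halve the age of the best rateless policy. They also reach their optimum with a battery of about $0.2k$, whereas conventional coding needs about $1.14k$ to reach its own.

The gain depends on the alphabet. By (12), at $p=0.2$ with an infinite battery, conventional coding with save-and-transmit is optimal to first order exactly when $M\ge412$.
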